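# Solving the demicontractive SCFPP without a priori knowledge of its constants costs an additive logarithm in evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent split common fixed point problem for two demicontractive operators in real Hilbert spaces. In infinite dimensions, the best deterministic method that knows the demicontractive constants, the operator norm and the distance to the solutions evaluates, in the worst case, exactly $\lfloor K\rfloor$ points of residual at least $\varepsilon$. Here $K$ is an explicit quantity of order $\varepsilon^{-2}$. We construct an algorithm that knows none of these data and evaluates at most $K+O(\log K)$ such points as $\varepsilon\to0$. In infinite dimensions, no deterministic method avoids the logarithm. The algorithm stores all past cuts, and it converges strongly to a solution when the operators are continuous. An explicit variant storing two vectors reaches residual below $\varepsilon$ within $K+O(\sqrt K\log K)$ evaluations. For Lipschitz convex minimization with exact subgradients, we obtain a parameter-free method with the optimal rate and the optimal leading constant.

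**Key Words:** split common fixed point problem, demicontractive operator, parameter-free algorithm, oracle complexity, strong convergence.

**Mathematics Subject Classification:** Primary 47H09; Secondary 47J25, 90C25, 90C60.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $S:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(S)$ and $F(T)$. The *split common fixed point problem* **(SCFPP)** asks for a point of
$$\Omega:=\{x\in F(S): Ax\in F(T)\}.$$

Byrne [2] treated the case of metric projections, and Censor and Segal [5] that of directed operators. For demicontractive $S$ and $T$ with constants $\beta$ and $\mu$, Moudafi [17] used the iteration
$$u_n=x_n-\tau A^*(I-T)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nSu_n,$$
where $\tau<(1-\mu)/\|A\|^2$ and $\alpha_n<1-\beta$.

López et al. [15] removed $\|A\|$ from the step size in the case of projections. For demicontractive operators, Kitkuan, Kumam, Berinde and Padcharoen [14] combined a viscosity step with
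$$y_n=x_n-\sigma_n\frac{\|x_n-Sx_n\|^2+\|(I-T)Ax_n\|^2}{\|w_n\|^2}\,w_n,\qquad w_n=x_n-Sx_n+A^*(I-T)Ax_n.$$
This step approaches the solutions when $0<\sigma_n<\min\{1-\beta,1-\mu\}$. The convergence theorem of [14] assumes square-summable step sizes and gives no rate.

Thus $\beta$ and $\mu$ remain after $\|A\|$ has been removed. They are harder to obtain than $\|A\|$, for instance when the operator is an image denoiser [6]. Their definition involves an unknown fixed point, so it cannot be tested by backtracking, as cocoercivity can [9]. We ask how many evaluations it costs to know nothing at all.

For a starting point $x_0$ and a tolerance $\varepsilon>0$, put
$$e(x)=\max\{\|x-Sx\|,\|(I-T)Ax\|\},\qquad d=\operatorname{dist}(x_0,\Omega),$$
$$\Lambda=\max\Big\{\frac{2}{1-\beta},\frac{2\|A\|}{1-\mu}\Big\},\qquad K=\frac{\Lambda^2d^2}{\varepsilon^2}.\tag{1.1}$$
When $\Lambda$ is known, the classical Fejér argument gives a method with at most $\lfloor K\rfloor$ iterates of residual $e(x_n)\ge\varepsilon$ (Remark 3.3). We prove the following.

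1. An algorithm that knows none of $\beta,\mu,\|A\|,d$ has at most $K+\Lambda+C\log(3+K+\Lambda)$ such iterates, where $C$ is absolute. It converges strongly to a solution if $S$ and $T$ are continuous (Theorem 3.6).
2. An explicit two-vector algorithm reaches residual below $\varepsilon$ within $K+O(\sqrt K\log K)$ steps as $\varepsilon\to0$ (Theorem 3.8).
3. For deterministic methods in infinite dimensions, $\lfloor K\rfloor$ is optimal with full knowledge. If $\Lambda$ is only known to lie in $[2,4]$, then $K+\frac12\log_2K-3$ evaluations are needed for integer $K$ (Theorem 3.9).

The closest earlier results concern the minimization of a $G$-Lipschitz convex function when only a lower bound $d_0$ on the distance $d$ is known. With full knowledge, the optimal error after $N$ points is $Gd/\sqrt N$ [11]. The finite-time bounds of D-Adaptation [8] and Prodigy [16] lose factors of order $\log(d/d_0)$ and $\sqrt{\log(d/d_0)}$, although their asymptotic order is optimal. Carmon and Hinder [3] lose a doubly logarithmic factor, and they show that an unbounded factor is unavoidable with stochastic gradients [4]. Drori and Taylor [10] attain the optimal constant without parameters, using an exact line search in every step. For optimal orders under unknown growth and smoothness, see [13]. Corollary 4.1 replaces the multiplicative losses by an additive one and uses one subgradient per step. We know of no earlier bound of this kind.

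Our first algorithm averages shrinking projection iterates [19, 1] over all possible values of $\Lambda$. Its analysis combines a potential in the spirit of Vovk's aggregation for the square loss [20] with a centroid argument of Grünbaum type [12]. The second algorithm learns a scale separately from a direction, an idea known in online learning [7]. The lower bounds use resisting oracles [18].

## 2 Preliminaries

Let $H$ be a real Hilbert space. A mapping $S:H\to H$ with $F(S)\neq\emptyset$ is *$\beta$-demicontractive* if
$$\|Sx-p\|^2\le\|x-p\|^2+\beta\|x-Sx\|^2\qquad(x\in H,\ p\in F(S)).$$
Equivalently,
$$\langle x-Sx,x-p\rangle\ge\frac{1-\beta}{2}\|x-Sx\|^2.\tag{2.1}$$
The set $F(S)$ is then closed and convex.

**Definition 2.1.** $S$ is *fixed-point closed* if $z_n\to z$ and $z_n-Sz_n\to0$, both in norm, imply $Sz=z$.

This holds if $S$ is continuous, and also if $I-S$ is demiclosed at $0$. The first lemma is the standard projection inequality.

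**Lemma 2.2.** If $u$ is the element of least norm of a closed convex set containing $w$, then $\|w-u\|^2\le\|w\|^2-\|u\|^2$.

Negative powers of $+\infty$ are understood to be $0$.

**Lemma 2.3.** Let $\Psi:\mathbb R\to(0,\infty]$ be convex, finite on an interval of positive length, and tend to $\infty$ at $\pm\infty$. Suppose $a:=\inf\Psi>0$, and put $Z=\int\Psi^{-2}$. Let $\pi$ be the probability measure with density proportional to $\Psi^{-3}$, and let $\bar y$ be its mean. Let $W$ be the length of $J=\{\Psi\le3a\}$. Then:

1. $\int(\Psi+\tau)^{-2}\le\frac{a}{a+\tau}Z$ for $\tau\ge0$;
2. $\int\Psi\,d\pi\le2a$;
3. $Z\le4W/(3a^2)$, and $\bar y$ lies in $J$ at distance at least $W/8$ from both endpoints.

*Proof.* The integrals are finite because $\Psi$ grows at least linearly. The length $m(t)$ of $\{\Psi\le a+t\}$ is concave and nonnegative on $(0,\infty)$, so $m(t)/t$ is nonincreasing. With $b=a+\tau$, the layer-cake formula gives
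$$b\int(\Psi+\tau)^{-2}=2\int_0^\infty\frac{m(bv)}{b}\,\frac{dv}{(1+v)^3}.$$
The right side is nonincreasing in $b$, which proves (1). Differentiating (1) at $\tau=0$ gives $Z\le2a\int\Psi^{-3}$, which is (2).

By Jensen's inequality, $\Psi(\bar y)\le2a$. Also, $\bar y$ is interior to the domain of $\Psi$. Hence $J$ has endpoints $\bar y-l$ and $\bar y+r$ with $l,r>0$. For $v>1$, convexity shows that $\Psi(\bar y+vr)$ and $\Psi(\bar y-vl)$ are at least $(2+v)a$. Therefore
$$Z\le\frac W{a^2}\Big(1+\int_1^\infty\frac{dv}{(2+v)^2}\Big)=\frac{4W}{3a^2}.$$
Since $\bar y$ is the mean,
$$\frac{l^2}{54a^3}\le\int_{y<\bar y}\frac{\bar y-y}{\Psi^3}\,dy=\int_{y>\bar y}\frac{y-\bar y}{\Psi^3}\,dy\le\frac{r^2}{a^3}\Big(\frac12+\int_1^\infty\frac{v\,dv}{(2+v)^3}\Big)=\frac{13r^2}{18a^3}.$$
Thus $l\le7r$, and symmetrically $r\le7l$. □

**Lemma 2.4.** Let $x_0,\dots,x_{N-1}$ be distinct points and let $g_i$ be unit vectors. Suppose $\langle g_i,x_i-p\rangle\ge s>0$ for all $i$. Then there is a Lipschitz $0$-demicontractive $R:H\to H$ with $F(R)=\{p\}$ and $x_i-Rx_i=2sg_i$ for all $i$.

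*Proof.* The points $z_i=x_i-2sg_i$ satisfy $\|z_i-p\|\le\|x_i-p\|$. Choose $0<r<s$ so that the balls $B(x_i,r)$ are disjoint, and define the Lipschitz mapping
$$Rx=p+\sum_i\big(1-\|x-x_i\|/r\big)_+(z_i-p).$$
Since $r<s\le\|x_i-p\|$, for $x\in B(x_i,r)$ we have
$$\|Rx-p\|\le\|x_i-p\|-\|x-x_i\|\le\|x-p\|,$$
and the first inequality is strict if $x\ne x_i$. Moreover, $Rx_i=z_i\ne x_i$. Outside the balls, and in particular at $p$, we have $Rx=p$. □

## 3 The Main Results

We work under the following hypotheses.

(A1) $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear.

(A2) $S$ and $T$ are demicontractive with constants $\beta,\mu\in[0,1)$.

(A3) $\Omega\neq\emptyset$.

For $x\notin\Omega$, let $w(x)=x-Sx$ if $\|x-Sx\|=e(x)$, and let $w(x)=A^*(I-T)Ax$ otherwise. Put $g(x)=w(x)/\|w(x)\|$. An *evaluation* at $x$ computes $e(x)$ and $g(x)$. It uses each of $S,T,A,A^*$ at most once.

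**Algorithm 3.1.** Choose $x_0\in H_1$, a tolerance $\varepsilon>0$ and any $L>0$, for example $L=1$. Put $\delta=\varepsilon/L$, $h=2^{18}$ and $\lambda_0=-h$. For $y\ge0$, let $u_n(y)$ be the element of least norm of
$$C_n(y)=\{u\in H_1:\ \langle g_i,u-y(x_i-x_0)\rangle\le-\sigma_i\ \text{ for }0\le i<n\},$$
and let $\Phi_n(y)=\|u_n(y)\|^2+\delta y$. Put $\Phi_n(y)=\infty$ if $y<0$ or $C_n(y)=\emptyset$.

Given $x_n$, stop if $e(x_n)=0$. Otherwise set $g_n=g(x_n)$, $\sigma_n=\min\{1,e(x_n)/\varepsilon\}$, and
$$\begin{cases}\lambda_{n+1}=\min\{\lambda_n+\sigma_n^2,\ \inf\Phi_{n+1}-h\},\\[2mm] x_{n+1}=x_0+\dfrac{\int u_{n+1}(y)\,(\Phi_{n+1}(y)-\lambda_{n+1})^{-3}\,dy}{\int y\,(\Phi_{n+1}(y)-\lambda_{n+1})^{-3}\,dy}.\end{cases}\tag{3.1}$$

The point $x_0+u_n(y)/y$ is the shrinking projection iterate that one would use if $\Lambda$ were $\varepsilon y$. So $x_n$ is a weighted mean of these candidates. The function $u_n$ solves a parametric quadratic program and is piecewise affine on its domain. The number $L$ acts as a guess for $\Lambda$, and it may be wrong in either direction.

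The analysis uses only the following property of the first $N$ steps, for some point $p$ and some $s>0$:
$$\|g_i\|=1,\qquad0<\sigma_i\le1,\qquad\langle g_i,x_i-p\rangle\ge s\sigma_i\qquad(0\le i<N).\tag{C}$$
Whenever (C) is assumed, we write $d=\|x_0-p\|$. We first check that the algorithm is well defined.

**Lemma 3.2.** For $x\notin\Omega$ and $p\in\Omega$, we have $w(x)\ne0$ and
$$\langle g(x),x-p\rangle\ge e(x)/\Lambda.\tag{3.2}$$
Hence (C) holds with $p=P_\Omega x_0$ and $s=\varepsilon/\Lambda$. Under (C), for $n\le N$, the function $\Phi_n-\lambda_n$ satisfies the hypotheses of Lemma 2.3, has infimum at least $h$, and
$$\Phi_n(y)\le y^2d^2+\delta y\qquad(y\ge1/s).\tag{3.3}$$

*Proof.* In the first case of the definition of $w(x)$, (3.2) follows from (2.1). In the second,
$$\langle w(x),x-p\rangle=\langle(I-T)Ax,Ax-Ap\rangle\ge\tfrac{1-\mu}2e(x)^2>0,$$
and $\|w(x)\|\le\|A\|e(x)$.

The set $\{(u,y):y\ge0,\ u\in C_n(y)\}$ is closed and convex, so $\Phi_n$ is convex. Clearly $\Phi_n(y)\ge\delta y$. By (C), $y(p-x_0)\in C_n(y)$ for $y\ge1/s$, which gives (3.3). The bound on the infimum follows from the definition of $\lambda_n$. □

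**Remark 3.3.** If $\Lambda$ is known, (3.2) shows that the step $x_{n+1}=x_n-\Lambda^{-1}e(x_n)g(x_n)$ decreases $\|x_n-p\|^2$ by at least $e(x_n)^2/\Lambda^2$. At most $\lfloor K\rfloor$ iterates then have residual at least $\varepsilon$. If the step uses a guess $L$ instead, this guarantee is lost when $L\le\Lambda/2$. When $L$ is large, the bound is multiplied by about $L/(2\Lambda)$.

Put $Z_n=\int(\Phi_n-\lambda_n)^{-2}dy$. The next lemma shows that, as measured by this potential, one evaluation advances all the candidates together by the full amount $\sigma_n^2$.

**Lemma 3.4.** Under (C), for $n<N$,
$$\int(\Phi_{n+1}-\lambda_n-\sigma_n^2)^{-2}\,dy\le Z_n.$$

*Proof.* Translate so that $x_0=0$. Write $u=u_n$, $g=g_n$, $\sigma=\sigma_n$, $\Psi=\Phi_n-\lambda_n$ and $\Psi^+=\Phi_{n+1}-\lambda_n$. We use the notation of Lemma 2.3 for $\Psi$, so that $a\ge h$.

By (3.1), $\bar u:=\int u\,d\pi=\bar yx_n$. This also holds for $n=0$, because $u_0\equiv0$. On the domain of $\Psi$, define
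$$\Delta(y)=\sigma+\langle g,u(y)-yx_n\rangle,\qquad\text{so that}\quad\int\Delta\,d\pi=\sigma.$$
Every point of $C_{n+1}(y)$ lies in $C_n(y)$ at distance at least $\Delta(y)$ from $u(y)$. Lemma 2.2 therefore gives
$$\Psi^+\ge\Psi+\Delta_+^2.\tag{3.4}$$

*Case 1: $\Delta\le\Psi/8$ on the domain of $\Psi$.* We claim that
$$(\Psi+\Delta_+^2-\sigma^2)^{-2}\le\Psi^{-2}-4\sigma\Psi^{-3}(\Delta-\sigma).\tag{3.5}$$
Suppose $\Delta\ge0$, and put $\xi=\sigma(\Delta-\sigma)/\Psi\le1/8$. Taylor's formula gives $(1-4\xi)^{-1/2}\le1+2\xi+34\xi^2$. Since $\sigma\le1$ and $\Psi\ge34$,
$$\Psi+\Delta^2-\sigma^2=\Psi\big(1+2\xi+\Psi\xi^2/\sigma^2\big)\ge\Psi(1-4\xi)^{-1/2}.$$
This is (3.5). For $\Delta<0$, the left side of (3.5) is the same as for $\Delta=0$, and the right side is larger. Integrating (3.5) and using (3.4) proves the lemma in this case.

*Case 2: $\Delta(y_1)>\Psi(y_1)/8$ for some $y_1$.* Jensen's inequality and Lemma 2.3(2) give
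$$\bar u\in C_n(\bar y),\qquad\|\bar u\|^2+\delta\bar y-\lambda_n\le2a.$$
For $0\le t\le t_1:=a/\Psi(y_1)$, put
$$y(t)=(1-t)\bar y+ty_1,\qquad v(t)=(1-t)\bar u+tu(y_1).$$
By convexity,
$$v(t)\in C_n(y(t)),\qquad\|v(t)\|^2+\delta y(t)-\lambda_n\le3a.\tag{3.6}$$
In particular, $y(t_1)\in J$. Fix $t=t_1/16$ and $y_2=y(t)$. Then $|y_2-\bar y|\le W/16$.

Since $\Psi(y_2)\ge a$, (3.6) and Lemma 2.2 give $\|v(t)-u(y_2)\|^2\le2a$. Using $\sqrt a\ge512$, we obtain
$$\Delta(y_2)\ge(1-t)\sigma+t\Delta(y_1)-\sqrt{2a}\ge\frac a{128}-\sqrt{2a}\ge(4-\sqrt2)\sqrt a.$$
Hence $\Psi^+(y_2)\ge6a$ by (3.4). As $\Psi^+$ is convex, $\Psi^+\ge6a$ on one whole side of $y_2$. By Lemma 2.3(3), that side contains a subinterval of $J$ of length at least $W/16$, and
$$\int(\Psi^+)^{-2}\le Z_n-\frac W{16}\Big(\frac1{9a^2}-\frac1{36a^2}\Big)\le\frac{255}{256}Z_n.$$
Finally, $\Psi^+-\sigma^2\ge(1-1/h)\Psi^+$ and $(1-1/h)^{-2}\cdot\frac{255}{256}<1$. □

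**Lemma 3.5.** Assume (C) and put $M=d^2/s^2+\delta/s$. Then $\lambda_0\le\dots\le\lambda_N\le M-h$, and
$$\sum_{n<N}\sigma_n^2\le M+h\log\frac{h(1+M)^2s}{\delta}.\tag{3.7}$$

*Proof.* Since $\inf\Phi_{n+1}\ge\inf\Phi_n\ge\lambda_n+h$, the $\lambda_n$ are nondecreasing. By (3.3), $\lambda_N\le M-h$.

Put $\tau_n=\lambda_n+\sigma_n^2-\lambda_{n+1}\in[0,1]$. If $\tau_n>0$, the function $\Phi_{n+1}-\lambda_n-\sigma_n^2$ has infimum $h-\tau_n$. Lemmas 2.3(1) and 3.4 then give
$$Z_{n+1}\le(1-\tau_n/h)Z_n.$$
By Lemma 3.4, this also holds if $\tau_n=0$. Therefore $\sum_{n<N}\tau_n\le h\log(Z_0/Z_N)$.

We have $Z_0=1/(\delta h)$. On $[1/s,2/s]$, (3.3) gives $\Phi_N-\lambda_N\le4M+h\le h(1+M)$. Thus $Z_N\ge s^{-1}h^{-2}(1+M)^{-2}$. The identity $\sum_{n<N}\sigma_n^2=\lambda_N+h+\sum_{n<N}\tau_n$ now yields (3.7). □

**Theorem 3.6.** Assume (A1)–(A3). There is an absolute constant $C$ such that the iterates of Algorithm 3.1 satisfy
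$$\sum_n\min\Big\{1,\frac{e(x_n)^2}{\varepsilon^2}\Big\}\le K+\frac\Lambda L+C\log\Big(2+K+\frac\Lambda L+\frac L\Lambda\Big).\tag{3.8}$$
In particular, the right side bounds the total number of iterates with $e(x_n)\ge\varepsilon$. Either the algorithm stops at a solution, or $\{x_n\}$ converges strongly and $e(x_n)\to0$. The limit belongs to $\Omega$ if $S$ and $T$ are fixed-point closed.

*Proof.* **Step 1. The estimate.** Apply Lemma 3.5 with $p=P_\Omega x_0$ and $s=\varepsilon/\Lambda$. Then $M=K+\Lambda/L$ and $s/\delta=L/\Lambda$. This gives (3.8) with $C=21h$. Suppose from now on that the algorithm does not stop. Then $e(x_n)\to0$.

**Step 2. Strong convergence.** The sequence $\lambda_n$ increases to a finite limit. Put $\Psi_n=\Phi_n-\lambda_n$. Since
$$\|u_n(y)\|^2+\delta y\le(1+M)\Psi_n(y),$$
both $\|u_n\|\Psi_n^{-3}$ and $y\Psi_n^{-3}$ are bounded by a fixed multiple of
$$\Psi_n^{-2}\le\max\{h,\delta y-M\}^{-2}.$$
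The last function is integrable on $[0,\infty)$.

For each $y$, the sequence $\Phi_n(y)$ is nondecreasing. If it tends to $\infty$, both integrands in (3.1) tend to $0$. Otherwise Lemma 2.2 gives
$$\|u_m(y)-u_n(y)\|^2\le\Phi_m(y)-\Phi_n(y)\qquad(m\ge n),$$
so $u_n(y)$ converges strongly. By dominated convergence, both integrals in (3.1) converge, the numerator in norm. The denominator has a positive limit by (3.3). Hence $x_n$ converges strongly to some $x^*$.

**Step 3. The limit.** We have $x_n\to x^*$, $Ax_n\to Ax^*$ and $e(x_n)\to0$. Fixed-point closedness gives $x^*\in\Omega$. □

The leading term $K$ can also be reached without storing the cuts. The idea is to keep the candidates for all values of $s$ on one line $v_n+sq_n$.

**Algorithm 3.7.** Choose $x_0,\varepsilon,L$ and put $\delta=\varepsilon/L$. Start with $v_0=x_0$, $q_0=0$, $k_0=1$ and $r_0=\delta$. At step $n$, put
$$\rho_n=r_n/k_n,\qquad x_n=v_n+\rho_nq_n.$$
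Stop if $e(x_n)<\varepsilon$. Otherwise let $g_n=g(x_n)$, and compute
$$\theta=\langle g_n,q_n\rangle,\qquad\phi=\min\{0,\max\{-1,\theta\}\},\qquad\omega=k_n/\max\{k_n,|\theta|\},$$
$$P=k_n^2+2\omega\phi\theta-\omega^2\phi^2,\qquad B=\omega\theta+\omega(1-\omega)\phi.$$
Then set
$$\begin{cases}q_{n+1}=q_n-\omega(1+\phi)g_n,&\quad v_{n+1}=v_n+\omega\phi\rho_ng_n,\\ r_{n+1}=\rho_n\sqrt P,&\quad k_{n+1}=\max\{1,(P+B)/\sqrt P\}.\end{cases}$$

**Theorem 3.8.** If the first $N$ steps of Algorithm 3.7 satisfy (C) with $\sigma_i=1$, then
$$\sqrt N\le\frac{\sqrt{d^2+\delta^2}}s+5+12\ell,\qquad\ell:=\log(1+d^2/\delta^2).\tag{3.9}$$
Consequently, under (A1)–(A3), the algorithm stops at an index $N$ with
$$\sqrt N\le\sqrt K+\Lambda/L+5+12\log(1+L^2d^2/\varepsilon^2).$$

*Proof.* We may assume $N\ge1$. We omit the index $n$ and mark the next index by $+$.

**Step 1. Scalar estimates.** Put $t=\omega|\theta|/k=\min\{1,|\theta|/k\}$. Then
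$$1-\omega\le t,\qquad P\ge k^2+|\phi|kt,\qquad B^2\le t^2P.\tag{3.10}$$
The first inequality holds because $\omega<1$ forces $t=1$. The second follows from $\phi\theta=|\phi||\theta|$ and $\omega|\phi|\le|\theta|$. For the third, $|B|=kt$ if $\omega=1$ or $\phi=0$. Otherwise $\phi=-1$, $t=1$, and $B^2\le(k+\frac14)^2\le k^2+k\le P$.

Put $\tilde k=(P+B)/\sqrt P$ and $\eta=k^+-\tilde k\ge0$. If $\theta\ge0$, then $\tilde k=k+t$. If $\theta<0$, then $\tilde k\ge k-t$. Hence
$$t+\eta\le k^+-k+2t\,\mathbf 1_{\{\theta<0\}}.\tag{3.11}$$
Direct expansion gives
$$\tilde k^2+\|q^+\|^2=k^2+\|q\|^2+2\omega\phi+\omega^2+B^2/P\le k^2+\|q\|^2+2.$$
Since $(k^+)^2\le\tilde k^2+1$,
$$k_n^2+\|q_n\|^2\le3n+1\le4N\qquad(n\le N).\tag{3.12}$$

**Step 2. A Lyapunov function.** For $0\le c\le s$, put
$$V_n(c)=\|v_n+cq_n-p\|^2+(k_nc-r_n)^2,\qquad\zeta=c-\rho.$$
The update moves $v+cq$ by $-\alpha g$, where
$$\alpha=\omega(c+\phi\zeta)=\omega\big((1+\phi)c-\phi\rho\big)\ge0.$$
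By (C), $\langle g,v+cq-p\rangle\ge c+\theta\zeta$. The first term of $V$ therefore decreases by at least $2\alpha(c+\theta\zeta)-\alpha^2$. Completing the square,
$$\begin{aligned}(kc-r)^2+2\alpha(c+\theta\zeta)-\alpha^2&=P\zeta^2+2Bc\zeta+(2\omega-\omega^2)c^2\\&=(\tilde kc-r^+)^2+\big(1-(1-\omega)^2-B^2/P\big)c^2.\end{aligned}$$
Also $(\tilde kc-r^+)^2\ge(k^+c-r^+)^2-2\eta c^2$, because $\eta>0$ implies $k^+=1$. With (3.10), this gives
$$V_{n+1}(c)\le V_n(c)-(1-2t_n-2\eta_n)c^2.\tag{3.13}$$

**Step 3. Summation.** Taking $c=0$ gives
$$\|v_n-p\|^2+r_n^2\le d^2+\delta^2\qquad(n\le N).\tag{3.14}$$
Now $(r^+/r)^2=P/k^2\ge1+|\phi|t/k$, and $\log(1+z)\ge2z/3$ on $[0,1]$. Hence
$$\sum_{n<N}|\phi_n|t_n/k_n\le3\ell/2.$$
For $\theta<0$ we have
$$t\le\frac1{8\sqrt N}+2\sqrt N\,\frac{|\phi|t}k.$$
Indeed, if $\theta<-1$, this follows from (3.12). If $-1\le\theta<0$, then $|\phi|/k=t$, and it is the arithmetic–geometric mean inequality. By (3.11) and (3.12),
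$$\sum_{n<N}(2t_n+2\eta_n)\le2(2\sqrt N-1)+4\Big(\frac18+3\ell\Big)\sqrt N\le(5+12\ell)\sqrt N-2.$$
Sum (3.13) with $c=s$, and use $V_0(s)\le d^2+\delta^2+s^2$. We get
$$N-(5+12\ell)\sqrt N\le(d^2+\delta^2)/s^2,$$
which implies (3.9). The last assertion follows from (3.2), with $s=\varepsilon/\Lambda$. □

We turn to optimality. Let $H_1=H_2$ be infinite-dimensional, and measure $d$ from the origin. A *deterministic method* knows $A$ and $\varepsilon$. It chooses each $x_n$ as an arbitrary function of the earlier values $Sx_i$ and $TAx_i$. It *fails $N$ times* if $e(x_n)\ge\varepsilon$ for all $n<N$.

**Theorem 3.9.** In each of the following settings, for every deterministic method there is an instance of (A1)–(A3), with $S$ and $T$ Lipschitz, on which the method fails the stated number of times.

1. If $\beta$, $\mu$, $\|A\|>0$ and a bound $\bar d\ge d$ are prescribed, it fails at least $\lfloor\Lambda^2\bar d^2/\varepsilon^2\rfloor$ times.
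2. If only $\Lambda\in[2,4]$ and $K\le m$ are prescribed, where $m\ge1$ is an integer, it fails at least $m+\frac12\log_2m-3$ times.
3. If only $\Lambda\in[2,2(16k^2)^k]$ and $K\le m$ are prescribed, where $k\ge2$ and $m\ge k^2+5$ are integers, it fails at least $m+k-5$ times.

*Proof.* **Step 1. Reduction.** A repeated query receives its earlier answer, so we may assume that queries are distinct. We answer each $x_n$ with a unit vector $g_n$. Only at the end do we choose $p$ and $s$, in such a way that every *depth* $\langle g_n,x_n-p\rangle$ is at least $s$. Let $R$ be given by Lemma 2.4.

In (2) and (3), take
$$A=T=I,\qquad\mu=0,\qquad\beta=1-2s/\varepsilon,\qquad S=I-\frac{I-R}{1-\beta}.$$
By (2.1), $S$ is $\beta$-demicontractive. Moreover, $\Omega=\{p\}$, $\Lambda=\varepsilon/s$ and $K=\|p\|^2/s^2$. The values $Sx_n=x_n-\varepsilon g_n$ do not depend on $p$ or $s$, and $e(x_n)=\varepsilon$.

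In (1), let $s=\varepsilon/\Lambda$ and $A=\alpha I$, where $\alpha$ is the prescribed norm. If $\Lambda=2/(1-\beta)$, use the same $S$ and $T$. Otherwise take $S=I$ and $T(\alpha x)=\alpha x-\frac\alpha{1-\mu}(x-Rx)$. Then $T$ is $\mu$-demicontractive and $(I-T)Ax_n=\varepsilon g_n$.

Below, $b_n$ denotes a unit vector orthogonal to $x_0,\dots,x_n$ and to all vectors chosen earlier.

**Step 2. Proof of (1) and (2).** Answer the first $m$ queries by $g_n=b_n$. For every $s>0$, the point $p(s)=-s\sum_{n<m}b_n$ has norm $s\sqrt m$ and makes all depths equal to $s$. Taking $m=\lfloor\Lambda^2\bar d^2/\varepsilon^2\rfloor$ proves (1).

For (2), write $p(s)=s\sqrt m\,b$ and put $\gamma=\varepsilon/(2\sqrt m)$. We maintain an interval $Q$ of admissible values of $s$, initially $[\varepsilon/4,\varepsilon/2]$. For a further query $x$, let $\xi=\langle x,b\rangle/\sqrt m$. For $s\in Q$, the answer $b$ has depth at least $s$ when $s\le\xi-\gamma$. The answer $-b$ has depth at least $s$ when $s\ge\xi+\gamma$.

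Keep the longer of these two parts of $Q$. The quantity $|Q|+2\gamma$ is then at worst halved. So $Q$ still has positive length after $j$ further answers, provided that $2^j\le\sqrt m/4$. This proves (2).

**Step 3. Proof of (3).** Put $\Gamma=16k^2$, $\theta=1/(7k^2)$ and $s_j=\frac\varepsilon2\Gamma^{j-k}$ for $0\le j\le k$. Fix a unit vector $b$, write $\xi_n=\langle x_n,b\rangle$, and begin in stage $0$. In stage $j$, answer as follows.

- If $\xi_n\le s_{j+1}$, answer $-b$ and pass to stage $j+1$.
- Otherwise answer $(b_n+\theta b)/\sqrt{1+\theta^2}$.

End this phase on reaching stage $k$, or after $k$ answers of the second kind within one stage. Let $j$ be the final stage and put $s=s_j$. Let $E$ index the answers of the second kind given before stage $j$. Then $|E|\le k^2$, and at least $k$ answers of this phase lie outside $E$.

Answer $m-5-|E|$ more queries by $b_n$, and call their index set $E'$. In all, at least $m+k-5$ answers have been given. Put
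$$p=2sb-(1+3\theta)s\sum_{n\in E}b_n-s\sum_{n\in E'}b_n.$$
Since $(1+3\theta)^2\le1+7\theta$, we have $\|p\|^2\le ms^2$. It remains to check the depths.

- An answer $-b$ has depth $2s-\xi_n\ge s$.
- An answer in $E$ has depth at least $(1+\theta)s/\sqrt{1+\theta^2}\ge s$, since $\xi_n>0$.
- An answer of the second kind in stage $j$ has depth at least $\theta(\Gamma-2)s/\sqrt2\ge s$.
- An answer in $E'$ has depth $s$. □

**Remark 3.10.** By Theorems 3.6 and 3.9(2), the minimax number of failures on the class $\Lambda\in[2,4]$, $K\le m$ is $m+\Theta(\log m)$ as $m\to\infty$. It is exactly $m$ when $\Lambda$ is known.

Now suppose that the range for $\Lambda$ has large logarithmic width $\nu$, and that $m\ge\nu^2$. Taking $L$ at the upper end of the range gives an overhead $O(\nu+\log m)$. Parts (2) and (3) give a lower bound of order $\nu/\log\nu+\log m$. We leave the factor $\log\nu$ between these bounds open.

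## 4 Applications

### 4.1 Convex minimization

Let $f:H\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer $p$ at distance $d>0$ from $x_0$. Run either algorithm with a chosen $\delta>0$, with $\sigma_n=1$, and with $g_n$ a normalized subgradient at $x_n$. Omit the residual test. Put $E_N=\min_{n<N}f(x_n)-f(p)$, understood as $0$ once a minimizer has been visited.

**Corollary 4.1.** There is an absolute constant $C'$ such that the following hold, whenever the denominators are defined and positive.

1. If $0<d_0\le d$, Algorithm 3.1 with $\delta=d_0/\sqrt N$ satisfies
$$E_N\le\frac{Gd}{\sqrt{N-C'\log(2Nd/d_0)}}.$$
2. With any fixed $\delta>0$, Algorithm 3.1 satisfies $\limsup_{N\to\infty}\sqrt N\,E_N\le Gd$.
3. With any fixed $\delta>0$, Algorithm 3.7 satisfies
$$E_N\le\frac{G\sqrt{d^2+\delta^2}}{\sqrt N-5-12\log(1+d^2/\delta^2)}.$$

*Proof.* We may assume $E_N>0$. Put $s=\min_{n<N}\langle g_n,x_n-p\rangle$. Convexity gives $E_N\le Gs$, so (C) holds. Also $s\le d$. Part (3) is now (3.9).

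For (1) and (2), we need only consider those $N$ with $d^2/s^2<N$. For them, $\delta/s\le\delta\sqrt N/d$ and $s/\delta\le d/\delta$. In (1), the bound (3.7) becomes
$$N\le d^2/s^2+1+h\log\big(h(N+2)^2\sqrt N\,d/d_0\big).$$
In (2), it gives $d^2/s^2\ge N-O(\sqrt N)$. □

The method in (2) uses neither $G$, $d$, $N$ nor any function value. It nevertheless matches asymptotically the bound $Gd/\sqrt N$, which is optimal in high dimensions even with full knowledge [11].

### 4.2 Linear convergence under an error bound

Suppose that $\operatorname{dist}(x,\Omega)\le\kappa\,e(x)$ for all $x$, with $\kappa$ unknown. By Hoffman's error bound, this holds for consistent finite-dimensional problems in which $S$ and $T$ are relaxed projections onto polyhedra. The consistent compressed sensing model of [14] is an example.

**Corollary 4.2.** Assume (A1)–(A3) and this error bound. Fix $L>0$ and $z_0\in H_1$. If $z_j\notin\Omega$, let $z_{j+1}$ be the output of Algorithm 3.7 started at $z_j$ with $\varepsilon=e(z_j)/2$. Each run takes at most
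$$N_*=\big(2\kappa\Lambda+\Lambda/L+5+12\log(1+4L^2\kappa^2)\big)^2$$
steps. The sequence $\{z_j\}$ either ends at a solution or converges R-linearly to one.

*Proof.* In each run $d\le2\kappa\varepsilon$, so Theorem 3.8 gives the bound $N_*$. By (3.12) and (3.14),
$$\|z_{j+1}-z_j\|\le(2+2\sqrt{N_*})\sqrt{d^2+\delta^2}.$$
This is at most a fixed multiple of $e(z_j)\le2^{-j}e(z_0)$, so $\{z_j\}$ converges R-linearly. Its limit lies in the closed set $\Omega$, because $\operatorname{dist}(z_j,\Omega)\to0$. □

## 5 Conclusions

For the consistent demicontractive **(SCFPP)**, a priori knowledge of the constants does not affect the leading term of the worst-case number of evaluations. As $\varepsilon\to0$, the cost of lacking it is an additive term of order $\log K$. This order is optimal for deterministic methods in infinite dimensions.

These results count exact evaluations only. Algorithm 3.1 has growing auxiliary problems and a large absolute constant. Its limit is a solution, but it is not selected by a prescribed variational inequality, as it is in viscosity methods. Algorithm 3.7 is inexpensive, but our bound for it has a larger second-order term. We do not know whether a logarithmic overhead is possible with a bounded number of stored vectors.
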